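# A Leave-One-Out Proof of the Convergence Rate of Matched Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Matched learning (M-learning), due to Wu, Zeng and Wang (2020), estimates an individualized treatment rule by fitting a support vector machine to matched pairs. The published proof of its convergence rate combines entropy bounds for Gaussian kernels, an empirical process inequality and uniform rates for nearest-neighbor regression. We give a short proof that needs none of these tools. It rests on two symmetry facts about matching each of $n$ subjects to $m$ others: a subject serves as a match at most $m$ times on average, and a new subject enters a given matched set with probability at most $m/n$. The resulting finite-sample bound on the expected regret implies the published rate and is sharper. We also state two regularity conditions that the original argument uses tacitly, and show that the theorem is false if either is omitted.

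**Keywords:** Individualized treatment rules; Matching; Algorithmic stability; Support vector machines; Convergence rate

## 1 Introduction

Patients differ in their response to treatment, and an individualized treatment rule (ITR) uses their characteristics to decide who should receive which therapy. Outcome weighted learning (Zhao et al., 2012, O-learning) estimates such a rule by inverse probability weighted classification. These weights can be unstable in observational data, so Wu et al. (2020) proposed M-learning, which compares each subject with similar subjects on the other treatment. Their main theoretical result, Theorem 3.2, bounds the value lost by the estimated rule.

The proof of that theorem approximates the matched loss uniformly and imports six results:

- a comparison inequality for the weighted hinge loss (Zhao et al., 2012);
- an entropy bound for Gaussian kernels, itself proved through interpolation spaces (Steinwart & Scovel, 2007);
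- a bracketing maximal inequality (van der Vaart & Wellner, 1996);
- a derivative bound for kernel functions (Steinwart & Christmann, 2008);
- uniform rates for nearest-neighbor regression (Jiang, 2017);
- an approximation theorem for Gaussian kernels (Steinwart & Scovel, 2007).

Later work treats neighboring problems. Li and Yan (2024) analyze a different matching estimator by symmetrization and entropy integrals, and stress the dependence created by reusing matches. Wang (2026) obtains an estimation error of order $1/(n\lambda)$ for O-learning with penalty $\lambda$, where the summands are independent.

Regularized estimators can also be analyzed by deleting one observation (Bousquet & Elisseeff, 2002; Zhang, 2003). When the training examples are pairs, the cost of a deletion grows with the number of pairs affected (London et al., 2013). In matching, this number is governed by how often a subject is reused (Abadie & Imbens, 2006). We observe that only its mean is needed, even after rematching, and that the mean is bounded by counting.

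In this paper, we use this observation to prove the theorem without any of the six results. We borrow three further ideas and prove what we need of each: clipping the decision function (e.g., Chen et al., 2004), the symmetry of nearest-neighbor ranks (e.g., Devroye & Wagner, 1979), and the Gaussian smoothing of Steinwart and Scovel (2007). Beyond elementary probability, only basic properties of a reproducing kernel Hilbert space (RKHS) are used.

## 2 Methodology

### 2.1 Individualized Treatment Rules (ITRs)

Let $(R_i,A_i,H_i)$, $i=1,\dots,n$, be independent copies of $(R,A,H)$. The outcome $R$ is bounded, the treatment $A$ lies in $\{-1,1\}$, and the covariate $H$ has compact support $\mathscr X\subset\mathbb R^d$ of diameter $D$. A function $f$ defines the rule $\mathscr D_f$, equal to $1$ where $f>0$ and to $-1$ elsewhere.

Fix a nondecreasing weight function $g\ge0$, such as $g(x)=x$ or $g(x)=1$. Put $\psi(x)=\operatorname{sign}(x)g(|x|)$, with $\psi(0)=0$, and let $M$ bound $|\psi(r-r')|$ over the range of the outcome. Given $(R,A,H)$, draw $\widetilde R$ from the conditional law of the outcome at treatment $-A$ and covariate $H$. The matching-based value is

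$$V(f;g)=E\Big[I\big\{\mathscr D_f(H)A\operatorname{sign}(\widetilde R-R)\le0\big\}\,g(|\widetilde R-R|)\Big].$$

### 2.2 Matched Learning (M-learning)

For $1\le m\le n$, let $\mathscr M_i$ consist of the $m$ subjects nearest to $H_i$ among those with treatment $-A_i$. Distance is Euclidean; matching in another norm changes only constants. Ties are broken by independent uniform labels, which we regard as part of each subject's data. If fewer than $m$ candidates exist, all are used. The Appendix shows that this last convention does not affect the result.

Let $\mathscr H_K$ be the RKHS of $K(h,h')=\exp(-|h-h'|^2/\sigma^2)$, with norm $\|\cdot\|$. Since $K(h,h)=1$, we have $|f(h)|\le\|f\|$. With $W_{ij}=A_i\psi(R_i-R_j)$, the M-learning estimator $\widehat f$ is the unique minimizer over $\mathscr H_K$ of

$$J(f)=\frac1{nm}\sum_{i=1}^n\sum_{j\in\mathscr M_i}\big(|W_{ij}|-W_{ij}f(H_i)\big)_++\lambda\|f\|^2. \tag{1}$$

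Up to a term free of $f$, this is objective (4) of Wu et al. (2020), with the squared norm used in their algorithm and proof.

## 3 Theoretical Properties

We first identify the optimal rule and then bound the regret of $\widehat f$.

### 3.1 Fisher Consistency

Let $R^+_h$ and $R^-_h$ be independent outcomes drawn at covariate $h$ under treatments $1$ and $-1$. Define

$$\Delta(h)=E\psi(R_h^+-R_h^-),\qquad S(u)=\int\big(|\Delta|-\Delta u\big)\,dP_H,$$

and write $Tf=\max\{-1,\min(f,1)\}$ for the clipped version of $f$.

**Theorem 3.1** *The function $f^*=\Delta$ maximizes $V$, and every measurable $f$ satisfies*

$$0\le V(f^*;g)-V(f;g)\le\min\{M,\,S(Tf)\}.$$

**Remark 1.** This is the optimal rule found by Wu et al. (2020). Their function $\Delta_g(r,h)$ equals $E\psi(R_h^+-r)-E\psi(R_h^--r)$. Because $\psi$ is odd, its integral in $r$ against the outcome law of either arm is $\Delta(h)$. The inequality is a form of the hinge-loss comparison of Zhang (2004).

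### 3.2 Convergence Rate of M-Learning

The three listed assumptions of Wu et al. (2020) are as follows.

**(A.1)** On $\mathscr X$, the density of $H$ is bounded away from zero, and both this density and the means $E(R\mid A=a,H=h)$ are continuously differentiable.

**(A.2)** The geometric noise condition of Steinwart and Scovel (2007, Definition 2.3) holds with exponent $\alpha>0$. That is, with $\tau_h$ the distance from $h$ to $\{x\in\mathscr X:\Delta(x)\Delta(h)\le0\}$,
$$E\big[|\Delta(H)|\exp(-\tau_H^2/t)\big]\le c\,t^{\alpha d/2},\qquad t>0.$$

**(A.3)** For some $\gamma,r_0>0$, the set $\mathscr X$ fills at least a fraction $\gamma$ of the volume of each ball $B(h,r)$ with $h\in\mathscr X$ and $r<r_0$.

Normalizing $f^*$ as a sign, in place of $\Delta$, would only strengthen (A.2). The original proof also applies a nearest-neighbor regression rate to the pairwise loss. Since matches come from the opposite arm, that step needs each arm to be present near every point, and it needs the regression function of the loss to be smooth. We record the parts of these requirements that we use.

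**(A.4)** $P(A=a\mid H)\ge\eta>0$ for $a=\pm1$.

**(A.5)** The function $q_a(r,h)=E[\psi(r-R)\mid A=a,H=h]$ is $L$-Lipschitz in $h\in\mathscr X$, for $a=\pm1$ and all $r$ in the range of the outcome.

For $g(x)=x$, condition (A.5) already follows from (A.1), since $q_a(r,h)=r-E(R\mid A=a,H=h)$. Section 4 shows that the published theorem fails without (A.4), and for general $g$ without (A.5).

**Theorem 3.2** *Assume (A.1)–(A.5). There is a constant $C$, not depending on $n,m,\lambda,\sigma$, such that for all $1\le m\le n$ and $\lambda,\sigma>0$,*

$$E\big[V(f^*;g)-V(\widehat f;g)\big]\le C\left\{\frac1{n\lambda}+\Big(\frac mn\Big)^{1/d}+\frac1{\sqrt m}+\lambda\sigma^{-d}+\sigma^{\alpha d}\right\}. \tag{2}$$

*In particular, for any sequences $m_n,\lambda_n$ and $\sigma_n=\lambda_n^{1/\{d(1+\alpha)\}}$,*

$$V(f^*;g)-V(\widehat f;g)=O_p\left[\frac1{\sqrt n\,\lambda_n^{\beta_1}}+\frac1{\lambda_n^{\beta_2}}\left\{\Big(\frac{m_n}n\Big)^{1/d}+\sqrt{\frac{\log n}{m_n}}\right\}+\lambda_n^{\alpha/(1+\alpha)}\right] \tag{3}$$

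*for every real $\beta_1$ and every $\beta_2\ge1/2$.*

Both theorems are proved in the Appendix.

**Remark 2.** Theorem 3.2 of Wu et al. (2020) is (3) with $\beta_2=1/2+1/\{2d(1+\alpha)\}$ and a particular $\beta_1$. They write both $p$ and $d$ for the dimension, and $p$ also serves as an entropy exponent in $\beta_1$. Since $\beta_1$ is arbitrary in (3), either reading of it is covered.

**Remark 3.** In (2), the matching error is not multiplied by a negative power of $\lambda$. Taking $m\asymp n^{2/(d+2)}$, $\lambda=n^{-(1+\alpha)/(1+2\alpha)}$ and $\sigma$ as above gives expected regret $O(n^{-\alpha/(1+2\alpha)}+n^{-1/(d+2)})$.

## 4 Examples on the Role of the Assumptions

This section is not needed for the proof of Theorem 3.2. With suitable tuning, (3) gives a polynomial rate. The next result therefore shows that neither (A.4) nor (A.5) can be deleted.

**Proposition 4.1** *Let $d=1$ and $\alpha=1/2$. For any sequence of estimated rules, each of the following classes contains a distribution under which the regret is not $O_p(1/\log n)$:*

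*(a) $g(x)=x$, all assumptions except (A.4) hold, and $0<P(A=1\mid H)<1$;*

*(b) $g(x)=1$, and all assumptions except (A.5) hold.*

In (a), one treatment is too rare in some regions. In (b), the conditional means are constant but the conditional laws oscillate. The constructions are in the Appendix.

## 5 Discussion

Two features of M-learning keep the proof short. The hinge loss is linear on $[-1,1]$, so after clipping, the matches of a subject enter only through one average. That average needs to be controlled only in mean, and only at the subject's own covariate. In addition, deleting a subject changes on average at most $3m$ terms of (1), each with weight $1/(nm)$. The estimator is thus as stable, on average, as an ordinary support vector machine.

Like the original bound, (2) tends to zero only if $m\to\infty$, so it does not establish consistency of one-to-one matching. We make no claim that the rate in Remark 3 is optimal.

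## Appendix

**Proof of Theorem 3.1.** Put $W=A\psi(R-\widetilde R)$. Since $\psi$ is odd, $E(W\mid A,H)=\Delta(H)$ for both values of $A$. The integrand defining $V$ equals
$$\tfrac12\{|W|+W\mathscr D_f(H)\}+g(0)I(R=\widetilde R).$$
Hence $V(f;g)$ is a constant plus $\frac12\int\Delta\mathscr D_f\,dP_H$, and
$$V(\Delta;g)-V(f;g)=\int|\Delta|\,I(\Delta\mathscr D_f<0)\,dP_H\in[0,M].$$
The function $|\Delta|-\Delta\,Tf$ is nonnegative everywhere, and it is at least $|\Delta|$ where $\Delta\mathscr D_f<0$. □

**Proof of Theorem 3.2.** Below, $C$ denotes constants free of $n,m,\lambda,\sigma$. Fix a nonrandom $f_0\in\mathscr H_K$ with $|f_0|\le1$, and put $\overline W_i=m^{-1}\sum_{j\in\mathscr M_i}W_{ij}$, so that $|\overline W_i|\le M$.

For real $w$ and $t$ we have $(|w|-wt)_+\ge|w|-w\,Tt$, with equality when $|t|\le1$. Thus $J(\widehat f)\le J(f_0)$ gives
$$\frac1n\sum_{i=1}^n\overline W_i\,(f_0-T\widehat f)(H_i)\le\lambda\|f_0\|^2 .$$
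By symmetry the summands have the same mean, so
$$E\big[\overline W_1\,(f_0-T\widehat f)(H_1)\big]\le\lambda\|f_0\|^2. \tag{4}$$

Now delete subject 1 and rematch the others. Let $J^-$ be the resulting objective, still with divisor $nm$, and let $\widehat f^-$ be its minimizer. Put $Z=A_1q_{-A_1}(R_1,H_1)$. Then $E(Z\mid H_1)=\Delta(H_1)$, and $\widehat f^-$ is independent of $(Z,H_1)$. Therefore
$$E\,S(T\widehat f^-)-S(f_0)=E\big[Z\,(f_0-T\widehat f^-)(H_1)\big].$$

On the right, replacing $Z$ by $\overline W_1$ costs at most $2E|\overline W_1-Z|$. Next, replacing $\widehat f^-$ by $\widehat f$ costs at most $M\,E\|\widehat f-\widehat f^-\|$ on each side, because $T$ is 1-Lipschitz. The right side is then the expectation in (4). By Theorem 3.1,

$$E\big[V(f^*;g)-V(\widehat f;g)\big]\le\underbrace{2M\,E\|\widehat f-\widehat f^-\|}_{\text{(I)}}+\underbrace{2E|\overline W_1-Z|}_{\text{(II)}}+\underbrace{S(f_0)+\lambda\|f_0\|^2}_{\text{(III)}}.$$

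*Term (I): deleting a subject.* Let $N$ be the number of matched sets containing subject 1. There are at most $nm$ matched pairs, so $EN\le m$ by symmetry.

The deletion removes at most $m$ pairs $(1,j)$, removes $N$ pairs $(i,1)$, and adds at most $N$ replacements. The loss of each pair is $M$-Lipschitz in $f$. Hence $J-J^-$ is Lipschitz with constant $M(m+2N)/(nm)$.

Each objective is a convex function plus $\lambda\|f\|^2$. It therefore exceeds its minimum by at least $\lambda$ times the squared distance to its minimizer. Adding the two inequalities,
$$2\lambda\|\widehat f-\widehat f^-\|^2\le(J-J^-)(\widehat f^-)-(J-J^-)(\widehat f)\le\frac{M(m+2N)}{nm}\|\widehat f-\widehat f^-\|.$$
It follows that $\text{(I)}\le3M^2/(n\lambda)$.

*Term (II): adding a subject.* By (A.1), (A.3) and (A.4), there is $\kappa>0$ with
$$P(A=a,\ |H-h|<r)\ge\kappa r^d\qquad(a=\pm1,\ h\in\mathscr X,\ 0\le r\le D).$$
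This is immediate for $r<r_0$, and extends to $r\le D$ on decreasing $\kappa$.

Let $\rho$ be the distance from $H_1$ to its $m$th match, with $\rho=D$ if $|\mathscr M_1|<m$. Add an independent subject $n+1$. If it has treatment $-A_1$ and lies at distance less than $\rho$ from $H_1$, it enters the matched set of subject 1. The $n$ subjects $2,\dots,n+1$ are equally likely to belong to that set, which has at most $m$ members. Hence
$$\kappa\,E\rho^d\le m/n. \tag{5}$$

Condition on all the data except $R_2,\dots,R_n$. If $|\mathscr M_1|=m$, the variables $W_{1j}$, $j\in\mathscr M_1$, are independent and bounded by $M$, so their average has variance at most $M^2/m$. Their means $A_1q_{-A_1}(R_1,H_j)$ lie within $L\rho$ of $Z$ by (A.5). If $|\mathscr M_1|<m$, then $|\overline W_1-Z|\le2M=2M\rho/D$. By (5) and Jensen's inequality,
$$E|\overline W_1-Z|\le\frac M{\sqrt m}+\Big(L+\frac{2M}D\Big)\Big(\frac m{\kappa n}\Big)^{1/d}.$$

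*Term (III): choosing $f_0$.* Following Steinwart and Scovel (2007), we smooth an extension of the optimal rule. Put $r_h=\min(\tau_h,1)/2$, and let $U_\pm$ be the union of the open balls $B(h,r_h)$ over $h\in\mathscr X$ with $\pm\Delta(h)>0$. These two bounded open sets are disjoint, since $\Delta(h)>0>\Delta(h')$ implies $|h-h'|\ge\max(\tau_h,\tau_{h'})\ge r_h+r_{h'}$. Define
$$s=I_{U_+}-I_{U_-},\qquad f_0(h)=E\,s(h+\sigma G/2),$$
where $G$ is standard normal in $\mathbb R^d$. Clearly $|f_0|\le1$.

For $\Phi_h(x)=\{4/(\pi\sigma^2)\}^{d/4}\exp(-2|x-h|^2/\sigma^2)$, Gaussian integration gives
$$\langle\Phi_h,\Phi_{h'}\rangle_{L^2}=K(h,h'),\qquad f_0(h)=(\pi\sigma^2)^{-d/4}\langle s,\Phi_h\rangle_{L^2}.$$
Whenever $K(h,h')=\langle\Phi_h,\Phi_{h'}\rangle$, a function $h\mapsto\langle v,\Phi_h\rangle$ lies in $\mathscr H_K$ and has norm at most that of $v$. This is the usual description of an RKHS by a feature map (Steinwart & Christmann, 2008, Theorem 4.21). Hence $\|f_0\|^2\le C\sigma^{-d}$.

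If $\Delta(h)\ne0$, then $s=\operatorname{sign}\Delta(h)$ on $B(h,r_h)$. Markov's inequality and $Ee^{|G|^2/4}=2^{d/2}$ give
$$|\Delta(h)|-\Delta(h)f_0(h)\le2|\Delta(h)|\,P(|G|\ge2r_h/\sigma)\le2^{1+d/2}|\Delta(h)|\big\{e^{-\tau_h^2/(4\sigma^2)}+e^{-1/(4\sigma^2)}\big\}.$$
Integrate, using (A.2) and $e^{-1/t}\le Ct^{\alpha d/2}$ at $t=4\sigma^2$. This yields $\text{(III)}\le C(\sigma^{\alpha d}+\lambda\sigma^{-d})$ and proves (2).

*Deduction of (3).* The stated bandwidth gives $\lambda\sigma^{-d}=\sigma^{\alpha d}=\lambda^{\alpha/(1+\alpha)}$. Let $b_n$ be the bracket in (3), and let $n\ge3$. If $\lambda\ge1$, then $b_n\ge1$. If $\lambda<1$, then $b_n$ dominates each of the last four terms in (2), and also
$$b_n\ge(m\lambda)^{-1/2}\ge(n\lambda)^{-1/2}\ge\min\{1,1/(n\lambda)\}.$$
The regret lies in $[0,M]$, so in both cases its mean is at most $Cb_n$. Markov's inequality gives (3). □

The convention for incomplete matched sets is immaterial. If an arm has fewer than $m$ subjects, at least half of all subjects have incomplete sets. By symmetry and (5), this event has probability at most $2P(\rho=D)\le Cm/n$. Redefining $\widehat f$ on it therefore preserves (2).

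**Proof of Proposition 4.1.** We choose the distribution at random, as in classical slow-rate arguments (Devroye et al., 1996, Chapter 7). Let $H$ be uniform on $[0,1]$. For $k\ge1$, put $I_k=(2^{-k},2^{1-k})$ and $n_k=2^{16^k}$, and let $\epsilon_k$ be independent fair signs. The event $\Omega_k$ below refers to a sample of size $n_k$.

(a) On $I_k$, put $b(h)=4^{-k}\sin^2(2^k\pi h)$ and $P(A=1\mid H)=n_k^{-2}$. Let $R=\epsilon_kb(H)$ if $A=1$, and $R=0$ otherwise. Both conditional means extend to continuously differentiable functions on $[0,1]$. Let $\Omega_k$ be the event that no subject in $I_k$ has $A=1$. On $\Omega_k$, the data do not involve $\epsilon_k$.

(b) Let $A$ be a fair sign independent of $H$. Take the classical nontransitive dice
$$F_0=\{2,4,9\},\qquad F_1=\{1,6,8\},\qquad F_2=\{3,5,7\}.$$
Each has mean 5, and $F_u$ beats $F_{u+1}$ with probability $5/9$, with indices modulo 3. Cut $I_k$ into $n_k^3$ equal cells and give each cell an independent uniform index $u$. Within that cell, $R$ is a roll of $F_u$ if $A=1$ and of $F_{u+\epsilon_k}$ otherwise. Both conditional means are constant. Put $b=1/9$, and let $\Omega_k$ be the event that no cell of $I_k$ contains two subjects. On $\Omega_k$, the dice used in $I_k$ are independent and uniform whatever the value of $\epsilon_k$.

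In both cases (A.1) and (A.3) hold, $\Delta=\epsilon_kb$ on $I_k$, and $\int_{I_k}b\ge8^{-k}/9$. For $h\in I_k$, $\tau_h$ is at least the distance to the nearer endpoint. Thus (A.2) holds with $\alpha=1/2$, because
$$E\big[|\Delta(H)|e^{-\tau_H^2/t}\big]\le\sum_k\min\{2^{-k},\sqrt{\pi t}\}\le(\pi t)^{1/4}\sum_k2^{-k/2}.$$

In both cases a union bound gives $P(\Omega_k)\ge1-1/n_k$, and on $\Omega_k$ the sign $\epsilon_k$ is still fair given the data. For any rule, the regrets incurred on $I_k$ under the two signs add up to $\int_{I_k}b$. Let $p_k$ be the probability, given the randomly chosen distribution, that the regret at sample size $n_k$ is at least $8^{-k}/18$. We have shown that $Ep_k\ge(1-1/n_k)/2$.

Fatou's lemma applied to $1-p_k$ gives $E\limsup_kp_k\ge1/2$. Some fixed distribution therefore has $\limsup_kp_k\ge1/2$. Since $8^{-k}\log n_k\to\infty$, its regret is not $O_p(1/\log n)$. □

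## References

Abadie A, & Imbens GW (2006). Large sample properties of matching estimators for average treatment effects. Econometrica, 74(1), 235–267.

Bousquet O, & Elisseeff A (2002). Stability and generalization. Journal of Machine Learning Research, 2, 499–526.

Chen DR, Wu Q, Ying Y, & Zhou DX (2004). Support vector machine soft margin classifiers: Error analysis. Journal of Machine Learning Research, 5, 1143–1175.

Devroye L, Györfi L, & Lugosi G (1996). A probabilistic theory of pattern recognition. New York: Springer.

Devroye L, & Wagner TJ (1979). Distribution-free inequalities for the deleted and holdout error estimates. IEEE Transactions on Information Theory, 25(2), 202–207.

Jiang H (2017). Rates of uniform consistency for k-NN regression. arXiv:1707.06261.

Li X, & Yan Y (2024). Matching-based policy learning. arXiv:2407.08468.

London B, Huang B, & Getoor L (2013). Graph-based generalization bounds for learning binary relations. arXiv:1302.5348.

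Steinwart I, & Christmann A (2008). Support vector machines. New York: Springer.

Steinwart I, & Scovel C (2007). Fast rates for support vector machines using Gaussian kernels. The Annals of Statistics, 35(2), 575–607.

van der Vaart AW, & Wellner JA (1996). Weak convergence and empirical processes. New York: Springer.

Wang Z (2026). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.

Wu P, Zeng D, & Wang Y (2020). Matched learning for optimizing individualized treatment strategies using electronic health records. Journal of the American Statistical Association, 115(529), 380–392.

Zhang T (2003). Leave-one-out bounds for kernel methods. Neural Computation, 15(6), 1397–1437.

Zhang T (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. The Annals of Statistics, 32(1), 56–85.

Zhao Y, Zeng D, Rush AJ, & Kosorok MR (2012). Estimating individualized treatment rules using outcome weighted learning. Journal of the American Statistical Association, 107(499), 1106–1118.
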